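# A Sample Path Proof of Convergence for Max-Min Fair Stochastic Approximation Rate Control with MCRs

Claude

*Autonomous unpublished manuscript*

## Abstract

Abraham and Kumar gave a distributed stochastic approximation algorithm for sharing randomly varying link capacities among sessions with minimum cell rates (MCRs). They proved that the session rates converge almost surely to the max-min fair rates. Their theorem assumes synchronous updates, Robbins-Monro gains, bounded i.i.d. zero mean noise, and a unique root of the capacity equation. Their proof analyses a limiting differential equation by induction over the stages of a centralised algorithm.

We give a short proof of the same theorem that needs neither the differential equation nor the centralised algorithm. We first rule out oscillation by examining one dip in the rate of one session, and then check that the limit is max-min fair. The only probabilistic tool is the convergence of a series of independent zero mean terms with summable variances. The proof that the rates converge does not require the root to be unique, or even to exist.

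## I. Introduction

In explicit rate control of Available Bit Rate (ABR) sessions, each link advertises a number, its *link control parameter*. A session sends at the smallest number advertised on its route, or at its MCR if that is larger. A link raises its parameter when it has spare capacity and lowers it when it is overloaded. The aim is to reach the max-min fair (MMF) allocation; see [5] for this notion and [1] for its extension to nonzero MCRs.

An additive update of this kind goes back to Hayden [8]. Abraham and Kumar [2] combined it with decreasing gains to cope with noisy capacities, and proved almost sure convergence by the ordinary differential equation (ODE) method of Kushner and Clark [9]. They treated asynchronous operation in [3] and returned to the convergence proof in [4].

Related deterministic models have been studied in Internet congestion control. Voice and Raina [11, Theorem 2.1] gave a short proof that the rates converge in a delay-free fluid model of the Rate Control Protocol. However, their model has neither noise nor MCRs. Lestas et al. [10] proved global stability of two delay-free max-min controllers. The arguments in [2] and [11] share a plan: compute the lowest equilibrium rate, trap the corresponding sessions near it, remove those sessions, and repeat.

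In this paper we prove the theorem of [2] by a different plan. We show that the rates converge before asking what their limits are, so the bottleneck structure never has to be computed. Excluding oscillation first and identifying the limit afterwards is Blum's approach [6] to the scalar Robbins-Monro procedure. Our contribution is the argument that excludes oscillation in a network, Lemma A.2, which we have not found in earlier work.

## II. Max-Min Fairness with MCRs

### A. Model and Notation

We follow the notation of [2]. The sets $\mathcal S$ of sessions and $\mathcal L$ of links are finite. Session $s$ uses a nonempty set $\mathcal L_s$ of links and has MCR $\mu_s\ge 0$. Link $l$ carries the set $\mathcal S_l$ of sessions, and $n_l=|\mathcal S_l|\ge1$. Its mean available capacity $C_l$ and its maximum capacity $C_l^{max}$ are assumed throughout to satisfy

$$\sum_{s\in\mathcal S_l}\mu_s\le C_l<C_l^{max}. \tag{1}$$

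In [2] both inequalities are strict. We write $[z]_a^b=\min(b,\max(a,z))$.

### B. Bottleneck Links and Uniqueness

**Definition II.1:** A rate vector $r$ is **feasible** if $r_s\ge\mu_s$ for every session $s$ and $\sum_{u\in\mathcal S_l}r_u\le C_l$ for every link $l$.

**Definition II.2:** A link $l\in\mathcal L_s$ is a **bottleneck** for $s$ under $r$ if $\sum_{u\in\mathcal S_l}r_u=C_l$ and $r_u\le\max(\mu_u,r_s)$ for all $u\in\mathcal S_l$. A feasible vector is **MMF** if every session has a bottleneck.

This is the familiar bottleneck form of max-min fairness [1], [5]. We do not need its equivalence with the other forms. We need only the following standard fact, whose proof we include.

**Lemma II.1:** There is at most one MMF vector.

*Proof:* Suppose that $r\ne r'$ are both MMF. Among the sessions on which they differ, choose $s$ to minimise $\min(r_s,r'_s)$. By symmetry assume $r_s<r'_s$. Let $l$ be a bottleneck for $s$ under $r$. Since $r$ fills $l$ and $r'$ is feasible, some $u\in\mathcal S_l$ has $r'_u<r_u$. Then $r_u>\mu_u$, so $r_u\le r_s$. Thus $r'_u<r_s$, contrary to the choice of $s$. □

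## III. Link Control Parameters and the Capacity Equation

A vector $\eta=(\eta_l,\ l\in\mathcal L)$ of link control parameters determines the rates and flows

$$r_s(\eta)=\max\Big(\mu_s,\min_{l\in\mathcal L_s}\eta_l\Big),\qquad f_l(\eta)=\sum_{u\in\mathcal S_l}r_u(\eta).$$

The capacity equation is $f(\eta)=C$, where $C=(C_l,\ l\in\mathcal L)$.

For every link $l$ we have

$$\mu_u\le r_u(\eta)\le\max(\mu_u,\eta_l)\qquad\forall u\in\mathcal S_l. \tag{2}$$

We say that $l\in\mathcal L_s$ **controls** $s$ if $\eta_l=\min_{j\in\mathcal L_s}\eta_j$. In that case the definition of $r_s(\eta)$ and (2) give

$$\eta_l\le r_s(\eta),\qquad r_u(\eta)\le\max(\mu_u,r_s(\eta))\quad\forall u\in\mathcal S_l. \tag{3}$$

The next observation is due to Abraham and Kumar [1].

**Lemma III.1:** If $f(\eta^*)=C$, then $r(\eta^*)$ is MMF.

*Proof:* The vector meets the MCRs and fills every link exactly. By (3), a link that controls $s$ is a bottleneck for $s$. □

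## IV. The Stochastic Approximation Algorithm and its Convergence

At step $k$, link $l$ observes the noisy capacity $C_l+\omega_l(k)$ and applies a gain $\alpha_l(k)\ge0$. We abbreviate $r_s(k)=r_s(\eta(k))$ and $f_l(k)=f_l(\eta(k))$.

**Algorithm IV.1** ([2]): Start from any $\eta_l(0)\in[0,C_l^{max}]$. For $k\ge1$ and each $l\in\mathcal L$, set

$$\eta_l(k)=\left[\eta_l(k-1)+\alpha_l(k)\,\frac{C_l+\omega_l(k)-f_l(k-1)}{n_l}\right]_0^{C_l^{max}}.$$

The following is the main theorem of [2], together with the convergence of $\eta(k)$ obtained in its proof.

**Theorem IV.1:** For each link $l$, let the noise sequence $\omega_l(k)$ be i.i.d., bounded and of zero mean, and let the gains be deterministic with

$$\sum_k\alpha_l(k)=\infty,\qquad\sum_k\alpha_l(k)^2<\infty.$$

Suppose that $f(\eta)=C$ has a unique root $\eta^*$. Then, almost surely, $\eta(k)\to\eta^*$ and

$$\lim_{k\to\infty}r_s(k)=r_s^*=\max\Big(\mu_s,\min_{l\in\mathcal L_s}\eta_l^*\Big)\qquad\forall s\in\mathcal S.$$

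We deduce it from a statement about a single sample path, which makes no assumption about roots.

**Theorem IV.2:** Consider a run of Algorithm IV.1 in which, for every link $l$,

$$\alpha_l(k)\to0,\qquad\sum_k\alpha_l(k)=\infty,\qquad\sum_k\alpha_l(k)\omega_l(k)\ \text{converges}. \tag{4}$$

Then $r(k)$ converges, and its limit is the unique MMF vector.

Thus a session may have several bottlenecks, a link may be a bottleneck for no session, and the gains at different links need not be comparable.

The idea is as follows. Suppose that some rates oscillate, and take the oscillating session with the smallest lower limit. Consider a late dip in its rate. The link that controls the session at the bottom of the dip must have lowered its parameter to get there, and must raise it again afterwards. Now add up the lower limits of the rates on that link. If the sum is below capacity, the link is underloaded whenever its parameter is this low, so it could not have come down. Otherwise the link is fully loaded while the session recovers, so it cannot go back up. The complete proofs are in Appendix A.

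## V. Comparison with Earlier Proofs

The proof in [2] has the following components:

1. The Kushner-Clark theorem, which passes from the iteration to a projected ODE.
2. A comparison lemma for ODEs, whose proof is omitted there.
3. A convergence lemma for a perturbed one-link ODE.
4. The centralised algorithm, with a partition of the links and two partitions of the sessions.
5. An induction over these partitions, with lower and upper estimates and a separate case for sessions held at their MCRs.

Here a telescoping sum (Lemma A.1) takes the place of items 1–3, and item 4 disappears. Item 5 is replaced by the dip argument (Lemma A.2) and a check on the limit (Lemma A.3). Neither MCRs nor ties between links require a separate case.

The argument of Voice and Raina [11] is the shortest earlier one we know for a related model. To obtain Theorem IV.1 along those lines, one would still have to add the MCRs and the passage from a fluid model to a noisy truncated iteration. Our detailed comparison is with [2] and [11]; for [3], [4] and [10] we rely on the authors' abstracts.

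We retain two ideas from [2] and [11]: a link's own parameter bounds its flow, as in (2), and low rates should be examined first. The difference is that we rank sessions by their lower limits along the sample path. The proof that the rates converge therefore never refers to the fair allocation.

## VI. Conclusion

We have proved the convergence theorem of [2] directly from the recursion. Under (1) and (4) the session rates cannot oscillate, and their limit gives every session a bottleneck. Probability is used only to verify (4). Uniqueness of the root is used only to pass from convergence of the rates to convergence of the link control parameters. We have treated synchronous updates and have not estimated the speed of convergence.

## Appendix A: Proofs of Theorems IV.1 and IV.2

In the three lemmas we fix a run that satisfies (4). Write the recursion as

$$\eta_l(k+1)=\big[\eta_l(k)+d_l(k)+e_l(k)\big]_0^{C_l^{max}}, \tag{5}$$

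where

$$d_l(k)=\frac{\alpha_l(k+1)}{n_l}\big(C_l-f_l(k)\big),\qquad e_l(k)=\frac{\alpha_l(k+1)}{n_l}\,\omega_l(k+1).$$

The parameters are bounded, and hence so are the rates and flows. By (4), $d_l(k)\to0$ and $\sum_k e_l(k)$ converges.

The first lemma says that, late in the run, a parameter cannot move appreciably against the sign of its link's spare capacity.

**Lemma A.1:** For every $\epsilon>0$ there is a $K$ such that, for every link $l$ and all $k>m\ge K$:

(i) if $f_l(i)\ge C_l$ for all $m<i<k$, then $\eta_l(k)\le\eta_l(m)+\epsilon$;

(ii) if $f_l(i)\le C_l$ for all $m<i<k$, then $\eta_l(k)\ge\eta_l(m)-\epsilon$.

*Proof:* Using the Cauchy criterion, choose $K$ so that

$$|d_l(j)|+\Big|\sum_{i=j}^{k-1}e_l(i)\Big|\le\epsilon\qquad\text{for all } l \text{ and all } k>j\ge K.$$

For (i), let $j$ be the last index in $[m,k]$ with $\eta_l(j)\le\eta_l(m)$. If $j=k$ we are done. Otherwise $\eta_l(j+1),\dots,\eta_l(k)$ are positive, so none of them was raised by the truncation. Since $d_l(i)\le0$ for $j<i<k$,

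$$\eta_l(k)\le\eta_l(j)+\sum_{i=j}^{k-1}\big(d_l(i)+e_l(i)\big)\le\eta_l(m)+\epsilon.$$

For (ii), apply the same argument to $C_l^{max}-\eta_l$, which obeys (5) with $-d_l$ and $-e_l$ in place of $d_l$ and $e_l$. □

For each session $u$ and each link $l$, define

$$\rho_u=\liminf_{k\to\infty}r_u(k)\ \ge\mu_u,\qquad F_l=\sum_{u\in\mathcal S_l}\rho_u.$$

Call $l$ **light** if $F_l<C_l$, and **heavy** otherwise.

**Lemma A.2:** The rate of every session converges.

*Proof:* Suppose not. Among the sessions whose rates do not converge, choose $s$ with $\rho_s$ smallest, and put $x=\rho_s$. Fix $\epsilon>0$ so small that $x+2\epsilon<\limsup_k r_s(k)$ and that $F_l+2n_l\epsilon\le C_l$ for every light link $l$. The following two statements hold for all sufficiently large $i$.

(a) *If $l$ is light and $\eta_l(i)\le x+2\epsilon$, then $f_l(i)\le C_l$.*

It suffices to show that $r_u(i)\le\rho_u+2\epsilon$ for each $u\in\mathcal S_l$. If $r_u$ converges, this holds because $i$ is large. If it does not, then $\rho_u\ge x$, and (2) gives $r_u(i)\le\max(\mu_u,x+2\epsilon)\le\rho_u+2\epsilon$.

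(b) *If $l\in\mathcal L_s$ is heavy and $r_s(i)>x+\epsilon$, then $f_l(i)\ge C_l$.*

Indeed, by the definition of the lower limits, the other sessions on $l$ have total rate at least $F_l-x-\epsilon$ when $i$ is large. Hence $f_l(i)\ge F_l\ge C_l$.

We now select a dip. The rate $r_s$ exceeds $x+2\epsilon$ infinitely often, and is at most $x+\epsilon$ infinitely often. So there are indices $p<m<q$, with $p$ late enough for (a), (b) and Lemma A.1 to apply from $p$ onwards, such that

$$r_s(p)>x+2\epsilon,\qquad r_s(m)\le x+\epsilon,\qquad r_s(q)>x+2\epsilon.$$

Take $m$ to be the last index before $q$ with $r_s(m)\le x+\epsilon$, and let $l$ control $s$ at time $m$. By (2), (3) and $\mu_s\le x$,

$$\eta_l(p)>x+2\epsilon,\qquad\eta_l(m)\le x+\epsilon,\qquad\eta_l(q)>x+2\epsilon. \tag{6}$$

If $l$ is heavy, then (b) applies for all $m<i<q$. Lemma A.1(i) gives $\eta_l(q)\le\eta_l(m)+\epsilon\le x+2\epsilon$, contradicting (6).

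If $l$ is light, let $p'$ be the last index in $[p,m)$ with $\eta_l(p')>x+2\epsilon$. Then (a) applies for all $p'<i<m$. Lemma A.1(ii) gives $\eta_l(m)\ge\eta_l(p')-\epsilon>x+\epsilon$, again contradicting (6). □

**Lemma A.3:** The limit $\rho=(\rho_s,\ s\in\mathcal S)$ is MMF.

*Proof:* By Lemma A.2, $f_l(k)\to F_l$ for every $l$.

Suppose that $F_l>C_l$. Then $\sum_k(d_l(k)+e_l(k))=-\infty$ by (4). Hence $\eta_l(k)=0$ infinitely often, since otherwise $\eta_l(k+1)\le\eta_l(k)+d_l(k)+e_l(k)$ for all large $k$, and $\eta_l$ would become negative. Whenever $\eta_l(k)=0$, (2) and (1) give $f_l(k)=\sum_{u\in\mathcal S_l}\mu_u\le C_l$. This contradicts $f_l(k)\to F_l>C_l$. Thus $\rho$ is feasible.

If $F_l<C_l$, the same series diverges to $+\infty$, and the symmetric argument shows that $\eta_l(k)=C_l^{max}$ infinitely often. Since $f_l(k)<C_l$ for all large $k$, Lemma A.1(ii) then gives $\eta_l(k)\to C_l^{max}$.

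Now fix a session $s$. Some link $l$ controls $s$ at infinitely many times. Passing to the limit in (3) along these times yields

$$\liminf_{k\to\infty}\eta_l(k)\le\rho_s,\qquad\rho_u\le\max(\mu_u,\rho_s)\quad\forall u\in\mathcal S_l.$$

Feasibility gives $\rho_s\le C_l<C_l^{max}$, so the first inequality rules out $F_l<C_l$. Hence $F_l=C_l$, and $l$ is a bottleneck for $s$. □

**Proof of Theorem IV.2:** By Lemmas A.2 and A.3, $r(k)$ converges to an MMF vector. By Lemma II.1 there is no other. □

**Proof of Theorem IV.1:** We use Kolmogorov's criterion [7, Section 2.5]: if $X_1,X_2,\dots$ are independent, have zero mean, and satisfy $\sum_k\operatorname{Var}(X_k)<\infty$, then $\sum_kX_k$ converges almost surely. Applied to $X_k=\alpha_l(k)\omega_l(k)$ for each of the finitely many links, it shows that (4) holds almost surely.

On that event, Theorem IV.2 and Lemma III.1 give $r(k)\to r(\eta^*)=r^*$. Consequently $f(\eta(k))\to C$. Since $f$ is continuous, every limit point of the bounded sequence $\eta(k)$ is a root of $f(\eta)=C$. The root is unique, so $\eta(k)\to\eta^*$. □

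## References

[1] S. P. Abraham and A. Kumar, "Max-Min Fair Rate Control of ABR Connections with Nonzero MCRs," Proc. IEEE *Globecom'97*, pp. 498–502.

[2] S. P. Abraham and A. Kumar, "A Stochastic Approximation Approach for Max-Min Fair Adaptive Rate Control of ABR Sessions with MCRs," Proc. IEEE *INFOCOM'98*, vol. 3, pp. 1358–1365.

[3] S. P. Abraham and A. Kumar, "A New Approach for Asynchronous Distributed Rate Control of Elastic Sessions in Integrated Packet Networks," *IEEE/ACM Transactions on Networking*, 9(1), 2001, pp. 15–30.

[4] S. P. Abraham and A. Kumar, "On a Distributed Stochastic Approximation Approach for Max-Min Fair Rate Control of Flows in Packet Networks," manuscript, Indian Institute of Science, December 2004.

[5] D. Bertsekas and R. Gallager, *Data Networks*, Prentice-Hall, 1992.

[6] J. R. Blum, "Approximation Methods which Converge with Probability One," *Annals of Mathematical Statistics*, 25(2), 1954, pp. 382–386.

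[7] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[8] H. P. Hayden, "Voice Flow Control in Integrated Packet Networks," Master's thesis, MIT, 1981.

[9] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer-Verlag, 1978.

[10] M. Lestas, P. Ioannou, A. Pitsillides and G. Hadjipollas, "Global Asymptotic Stability of Max-Min Congestion Control Schemes," *IMA Journal of Mathematical Control and Information*, 34(1), 2017, pp. 179–201.

[11] T. Voice and G. Raina, "Stability Analysis of a Max-Min Fair Rate Control Protocol (RCP) in a Small Buffer Regime," arXiv:0710.5830, 2007.
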